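# Optimal rates of convergence to Bayes risk for densities with zeros and tails

Claude

*Autonomous unpublished manuscript*

Marron (1983) showed that the excess Bayes risk in nonparametric discrimination, averaged over the prior probabilities, has optimal rate $N^{-2p/(2p+d)}$ on a compact set where the class densities are bounded away from zero. Here the set may be any Borel set, including the whole space, and the constant bounds on the densities are replaced by functions. The lower bound may be any smooth density, with no restriction on its zeros. The exact order of the minimax risk is found for every smoothness, dimension and number of classes. It is the value of an explicit quantization problem. On the whole space, and on unions of unit cubes, one rule attains it without knowing the smoothness or the bounds, and without logarithmic loss. A conjecture of Marron on noncompact sample spaces follows. It also follows that, beyond two derivatives, zeros can force a slower rate than the usual local balance of bias and variance predicts.

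*Key words and phrases.* Nonparametric classification, discrimination, optimal rates, Hellinger distance, adaptation.

## 1. Introduction.

An observation $X\in\mathbb R^d$ comes from one of $K\ge2$ classes, and the class is to be identified. The classes have unknown densities $\mathbf f=(f_1,\dots,f_K)$. Their prior probabilities $\pi=(\pi_1,\dots,\pi_K)$ form a known point of the unit simplex $\mathscr S_K$. The training sample $Z^N$ consists of $K$ independent samples of size $N$, one from each density. A classification rule is a measurable function $\hat\theta_N(x,\pi,Z^N)$ with values in $\{1,\dots,K\}$.

Let $L(i,k)$ be the loss from choosing class $i$ when the true class is $k$. As in Marron (1983), assume only that
$$\underline L=\min_{i\ne k}L(i,k)-\max_iL(i,i)>0,$$
and put $\bar L=\max_{i,k}|L(i,k)|$. For $\mathbf v\in[0,\infty)^K$ let $\ell_i(\mathbf v,\pi)=\sum_kL(i,k)\pi_kv_k$. Given a Borel set $\mathscr C\subset\mathbb R^d$, the error criterion is
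$$\mathscr E_N=\int_{\mathscr S_K}\int_{\mathscr C}\Big[\ell_{\hat\theta_N}(\mathbf f(x),\pi)-\min_i\ell_i(\mathbf f(x),\pi)\Big]dx\,d\pi,\tag{1.1}$$
where $d\pi$ is the uniform probability measure. For $\mathscr C=\mathbb R^d$ the inner integral is the risk of the rule minus the Bayes risk. This is Marron's criterion weighted by the marginal density of $X$, as proposed in his Remark 2.3.

Let $p$ denote the smoothness of the densities, and write
$$r=\frac{2p}{2p+d},\qquad q=\frac p{p+d}.$$
Marron proved that $N^{-r}$ is the optimal rate when $\mathscr C$ is compact and each $f_k$ is bounded below on $\mathscr C$. In his Remark 2.1 he observed that an extension to $\mathbb R^d$ would require a rate for $\int(\hat f-f)^2/f$, and conjectured that this rate may be different.

Later work on classification has mostly fixed the prior and imposed a margin condition or a regular decision boundary; see Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007). In that framework, tails are treated by Hall and Kang (2005), Gadat, Klein and Marteau (2016), Cannings, Berrett and Samworth (2020) and Zhao and Lai (2021). Holzmann and Meister (2026) estimate a smooth ratio of two densities at the squared error rate $N^{-r}$, under a local lower bound on the denominator.

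The closest results concern density estimation. Birgé (1986) showed that Hellinger rates on a compact set change when the lower bound is removed. Sart (2024) found Hellinger rates for unbounded support when smoothness is imposed on $\sqrt f$ instead of $f$. Patschkowski and Rohde (2016) obtained, adaptively and up to logarithms, the pointwise rate $\max\{N^{-q},(f(x)/N)^{r/2}\}$ for $p\le2$. They noted that for $p>2$ the value $f(x)$ does not seem to determine the rate. Ray and Schmidt-Hieber (2016), in a one-dimensional white noise model, extended this pointwise rate to all $p$ for functions that are flat where they are small. They also showed that flatness cannot be dropped. The present paper gives matching achievability and bound results for (1.1), with no flatness condition on the densities and no logarithmic gap.

To define the classes, fix $M\ge2$ and $p=m+\beta$, where $m\ge0$ is an integer and $\beta\in(0,1]$. Call a function *$(p,M)$-smooth on $\mathscr C$* if it agrees on $\mathscr C$ with an $m$ times continuously differentiable $g:\mathbb R^d\to\mathbb R$ satisfying
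$$|D_\alpha g(x)-D_\alpha g(x')|\le M\|x-x'\|^\beta\quad\text{for all }x,x'\text{ and }|\alpha|=m.\tag{1.2}$$
The bounds on the densities are Borel functions $w$ and $W$ on $\mathbb R^d$. The following is assumed throughout.

**(A)** $0\le W\le M$, the function $W^{1/p}$ is Lipschitz with constant $M$, and $1/M\le\int_{\mathscr C}W\le M$. On $\mathscr C$, $0\le w\le W$.

Let $\mathscr F_1$ be the class of probability densities $f$ on $\mathbb R^d$ such that

i) $f\le MW$ on $\mathscr C$;

ii) $f\ge w/M$ on $\mathscr C$;

iii) $f$ is $(p,M)$-smooth on $\mathscr C$.

Let $\mathscr F=\mathscr F_1^K$. The bound result needs one more condition.

**(B)** $w$ is a probability density on $\mathbb R^d$ and is $(p,M/2)$-smooth on $\mathscr C$.

Finally, call $\mathscr C$ *cubical* if it is a union of cubes $z+[0,1)^d$ with $z\in\mathbb Z^d$. The whole space is cubical.

## 2. Main theorems.

For a finite, possibly empty, set $S\subset\mathbb R^d$, define
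$$\delta_S(x)=\min\{\operatorname{dist}(x,S),\,W(x)^{1/p}\},\qquad G(x,h)=\frac{h^{2p}}{w(x)+h^p},\qquad\Gamma(S)=\int_{\mathscr C}G(x,\delta_S(x))\,dx,$$
with $0/0=0$. The optimal rate is
$$\rho_N=\rho_N(w,W)=\inf_S\Big\{\frac{\#S}N+\Gamma(S)\Big\}.\tag{2.1}$$
The constants in the theorems depend only on $d,p,M,K,L$. In particular $\mathscr C$, $w$ and $W$ may vary with $N$.

**THEOREM 1.** *Assume (A). There is a constant $c_1$ and a rule $\hat\theta_N$, not depending on $w$, such that for all $N$ and all $y\ge0$,*
$$\sup_{\mathbf f\in\mathscr F}P_{\mathbf f}\big[\mathscr E_N>c_1(\rho_N+y/N)\big]\le e^{-y}.$$
*If $\mathscr C$ is cubical, the rule can be chosen to depend on none of $p,M,w,W$.*

**THEOREM 2.** *Assume (A) and (B). There is a constant $c_2>0$ such that for all $N$ and every rule $\hat\theta_N$,*
$$\sup_{\mathbf f\in\mathscr F}P_{\mathbf f}\big[\mathscr E_N>c_2\rho_N\big]\ge1-2\exp(-c_2N\rho_N).$$

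By Proposition 3.1, $N\rho_N$ grows at least like $N^{1-r}$. Hence $\rho_N$ is the optimal rate both in Marron's sense and in expectation. Theorems 1 and 2 are proved in Sections 4 and 5.

REMARK 2.1. If $\mathscr C$ is compact and $w,W$ are positive constants on it, a uniform grid and Proposition 3.1 show that $\rho_N$ has order $N^{-r}$. The weight in (1.1) is then bounded above and below, so Theorem 1 contains Marron's Theorem 1. His class also requires smoothness off $\mathscr C$, where nothing is assumed here.

REMARK 2.2. The following optimal rates are computed in Section 3. The functions are given up to constant factors, and $M$ is taken large enough. The entry $w=0$ means that condition ii) is deleted.

| $\mathscr C$ | $W$ | $w$ | Optimal rate |
|---|---|---|---|
| $[-1,1)^d$ | $1$ | $1$ | $N^{-r}$ |
| $[-1,1)^d$ | $1$ | $0$ | $N^{-q}$ |
| $\mathbb R^d$ | $(1+\lVert x\rVert^2)^{-a/2}$, $a>d$ | $W$ or $0$ | $N^{-q(1-d/a)}$ |
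| $\mathbb R^d$ | $e^{-\lVert x\rVert^2/2}$ | $W$ | $N^{-q}(\log N)^{d/2-1}$ |
| $\mathbb R^d$ | $e^{-\lVert x\rVert^2/2}$ | $0$ | $N^{-q}(\log N)^{d/2}$ |
| $\mathbb R^d$ | $(1-\lVert x\rVert^2)_+^b$, $b\ge p$ | $W$ | $N^{-r}+N^{-q(1+1/b)}$, times $\log N$ if the exponents agree |
| $[-1,1)^d$ | $1$ | $x_1^b$, $b$ even, $2\le b<p$ | $N^{-r}+N^{-(p+p/b)/(p+p/b+d-1)}$ |

By the last line, for every $p>2$ a quadratic zero along a hyperplane destroys the rate $N^{-r}$ exactly when $d\ge5$.

REMARK 2.3. Let $\mathscr C=\mathbb R^d$, and let $W$ be positive on a set of infinite volume. Section 3 shows that $\rho_N$ is then not $O(N^{-a})$ for any $a>q$. Since $r>q$, the rate $N^{-r}$ fails however light the tails are. By Lemma 4.1 and the inequality $(\hat f-f)^2/f\ge(\hat f_+^{1/2}-f^{1/2})^2$, the minimax risk for $\int(\hat f-f)^2/f$ is also at least of order $\rho_N$ under (A) and (B). This confirms Marron's conjecture.

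REMARK 2.4. The theorems give the order of the risk, not its leading constant. The rule is built from tests between the points of a net, and no claim is made that it can be computed efficiently.

Theorem 1 rests on a density estimation result. For nonnegative $u,v$ write $H^2(u,v)=\int_{\mathscr C}(\sqrt u-\sqrt v)^2$.

**THEOREM 3.** *Assume (A). There is a constant $c_3$ and an estimator $\hat f_N\ge0$, based on $N$ observations from $f$ and not depending on $w$, such that for all $N$ and all $y\ge0$,*
$$\sup_{f\in\mathscr F_1}P_f\big[H^2(\hat f_N,f)>c_3(\rho_N+y/N)\big]\le e^{-y}.$$
*If $\mathscr C$ is cubical, the estimator can be chosen to depend on none of $p,M,w,W$.*

The proof is in Section 6. Under (B) this rate is also optimal, by Theorem 2 and Lemma 4.1.

## 3. Motivation and evaluation of the rate.

Informally, (2.1) arises as follows. Fit one Taylor polynomial at each point of $S$, and estimate $f$ by zero where the Taylor remainder would exceed $W$. Each polynomial costs $1/N$ in squared Hellinger error. A remainder $h^p$ at a point where the density is $w(x)$ costs $G(x,h)$. The rest of this section evaluates (2.1) rigorously.

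From now on $B$ denotes a positive constant that may change at each occurrence. It depends only on $d,p,M,K,L$, and in examples also on the parameters of the example. The sign $\asymp$ means equality up to such factors. The open ball with center $x$ and radius $h$ is $U(x,h)$, and $2U$ is the concentric double of a ball $U$. The following inequalities, valid for $x\in\mathscr C$ and $\lambda\ge1$, are used repeatedly:
$$\lambda^pG(x,h)\le G(x,\lambda h)\le\lambda^{2p}G(x,h),\qquad \tfrac12W(x)\le G(x,W(x)^{1/p})\le W(x).\tag{3.1}$$

**PROPOSITION 3.1.** $\rho_N\ge N^{-r}/B$.

PROOF. Let $\#S=n$, and choose $h$ so that $n+1$ balls of radius $h$ have total volume $1/(2M^2)$. The integral of $W$ over $\{x\in\mathscr C:\operatorname{dist}(x,S)\ge h\}$ is at least $1/(2M)$. On this set $\delta_S^p\ge W\min(1,h^p/M)$. So (3.1) gives $\Gamma(S)\ge(n+1)^{-2p/d}/B$. Add $n/N$ and minimize over $n$. ∎

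The next lemma is a standard covering of Whitney type.

**LEMMA 3.1.** *Let $h:\mathscr C\to[0,\infty)$ be Lipschitz with constant $1/10$. Then $\{h>0\}$ is covered by countably many balls $U(x,h(x))$. These can be divided into at most $B$ families, in each of which the doubled balls are disjoint.*

PROOF. Take a maximal set of points of $\{h>0\}$ whose balls $U(x,h(x)/4)$ are disjoint. If $h(x')>0$, some chosen $x$ has $\|x-x'\|<(h(x)+h(x'))/4$. The Lipschitz condition then gives $\|x-x'\|<h(x)$. If two doubled balls meet, the ratio of their radii is at most $3/2$. By comparison of volumes, each doubled ball therefore meets at most $B$ others. Color the balls greedily. ∎

When $w$ is flat where it is small, the rate has a closed form. It is the integrated version of the pointwise rates cited in Section 1.

**PROPOSITION 3.2.** *If $\mathscr C$ is cubical and $w^{1/p}$ is Lipschitz on $\mathscr C$ with constant $M$, then*
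$$\rho_N\asymp I_N=\int_{\mathscr C}\min\{W,\;N^{-q},\;N^{-r}w^{r-1}\}\,dx.$$

PROOF. Put $k_0=(\max\{w,N^{-q}\}/N)^{1/(2p+d)}$ and $k=\min\{k_0,W^{1/p}\}$. Since $k_0$ is a 1-Lipschitz function of $w^{1/p}$, both $k_0$ and $k$ are $M$-Lipschitz. Also $N^{-q}\le k_0^p\le\max\{w,N^{-q}\}$. Hence
$$G(x,k_0)\asymp(Nk_0^d)^{-1}=\min\{N^{-q},N^{-r}w^{r-1}\},$$
and $I_N\asymp\int_{\mathscr C}G(x,k(x))\,dx$.

Apply Lemma 3.1 with $h=k/(10M)$, and let $i(U)=\int_{U\cap\mathscr C}G(x,k(x))\,dx$. Then $\sum i(U)\asymp I_N$. On each ball $k$ is comparable to the radius, so $i(U)\le B/N$. If $k=k_0$ at the center, then $k\asymp k_0$ on $U\cap\mathscr C$. In that case $i(U)\asymp1/N$, because a fixed fraction of $U$ lies in $\mathscr C$.

Let $S$ consist of the centers at which $k=k_0$. Then $\#S/N\le BI_N$ and $\delta_S\le2k$ on $\mathscr C$. Thus $\rho_N\le BI_N$.

Conversely, let $S$ be arbitrary. At most $B\,\#S$ of the doubled balls meet $S$, and $\delta_S\ge k/B$ on the remaining balls. Thus $I_N\le B(\#S/N+\Gamma(S))$. ∎

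The first six lines of the table follow by splitting $I_N$ at the level $W=N^{-q}$ and integrating. For the lines with $w=0$, apply Theorem 2 to the subclass in which $w$ is the density proportional to $(1-4\|x\|^2)_+^p$. This does not change the order of $I_N$.

For Remark 2.3, note that
$$\rho_N(w,W)\ge\rho_N(W,W)\ge B^{-1}N^{-q}\operatorname{vol}\{N^{-q}/2<W\le N^{-q}\}.$$
As $N$ runs through the powers of 2, these sets cover $\{0<W\le1\}$, which has infinite volume. So $\sum_j2^{jq}\rho_{2^j}=\infty$, which proves the assertion.

The last line of the table is the following result.

**PROPOSITION 3.3.** *Let $\mathscr C=[-1,1)^d$, let $W$ be constant, and let $w$ be a positive multiple of $x_1^b$ on $\mathscr C$, where $b$ is even and $2\le b<p$. With $\kappa=p+p/b$,*
$$\rho_N\asymp N^{-r}+N^{-\kappa/(\kappa+d-1)}.$$

PROOF. Put $h=N^{-1/(\kappa+d-1)}$ and $t=N^{-1/(2p+d-b)}$. Then $h^\kappa=h^{1-d}/N$, and $t/h$ is a positive power of $N$.

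For the lower bound, center $h^{1-d}/B$ or more balls of radius $h/4$ on the hyperplane $x_1=0$, with disjoint doubles inside $\mathscr C$. If a doubled ball misses $S$, the part of the ball where $|x_1|\le h^{p/b}$ contributes at least $h^{d-1+p/b}h^p/B=1/(BN)$ to $\Gamma(S)$. So $\rho_N\ge h^{1-d}/(BN)$. Combine this with Proposition 3.1.

For the upper bound, put in $S$ a grid of mesh $h$ on the part of the hyperplane in $\mathscr C$, at cost $Bh^\kappa$. For each $u=2^{-j}\in[t,1]$, add a grid of mesh $h_u=(u^b/N)^{1/(2p+d)}\le u$ in the layer $u/2<|x_1|\le u$. This layer contributes at most $Bu/(Nh_u^d)$ to each term of (2.1). The expression $u/(Nh_u^d)$ is proportional to a power of $u$. It equals $N^{-r}$ at $u=1$ and $t^{1-d}/N$ at $u=t$. So the layers together contribute at most $B(N^{-r}+t^{1-d}N^{-1}\log 2N)$.

On the rest of $\mathscr C$, $|x_1|\le t$ and $\delta_S\le B\max(h,|x_1|)$. Its contribution is at most
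$$B\int_0^\infty\frac{h^{2p}\,du}{u^b+h^p}+B\int_0^tu^{2p-b}\,du\le B(h^\kappa+t^{1-d}/N).$$
Finally, $t^{1-d}N^{-1}\log2N$ is at most $Bh^\kappa$ if $d\ge2$, and at most $BN^{-r}$ if $d=1$. ∎

For $p=4$, $d=5$ and $b=2$, the integral $I_N$ has order $N^{-8/13}$, whereas the optimal rate is the slower $N^{-3/5}$. So (2.1) cannot in general be replaced by $I_N$.

## 4. Proof of Theorem 1.

Estimate each $f_k$ as in Theorem 3. Let $\hat\theta_N(x,\pi,Z^N)$ be the smallest minimizer of $\ell_i(\hat{\mathbf f}(x),\pi)$. The following lemma replaces Marron's Lemma 4.1 by an inequality that needs no bounds on the densities.

**LEMMA 4.1.** *Let $\mathbf v,\hat{\mathbf v}\in[0,\infty)^K$, and let $\hat\theta(\pi)$ be the smallest minimizer of $\ell_i(\hat{\mathbf v},\pi)$. Then*
$$\int_{\mathscr S_K}\Big[\ell_{\hat\theta(\pi)}(\mathbf v,\pi)-\min_i\ell_i(\mathbf v,\pi)\Big]d\pi\le B\sum_k\big(\sqrt{\hat v_k}-\sqrt{v_k}\big)^2.$$

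PROOF. First, for $\mathbf c\ne0$ the set $\{\pi:|\mathbf c\cdot\pi|\le\epsilon\}$ has measure at most $B\epsilon/\max|c_k|$. This is trivial if the set is empty or if $\epsilon\ge\max|c_k|/2$. Otherwise $\mathbf c\cdot\pi$ varies by at least $\max|c_k|/2$ over the simplex. The set then lies in a slab of width $B\epsilon/\max|c_k|$ within the hyperplane of the simplex.

Now fix $i\ne j$, and put $a_l=L(i,l)-L(j,l)$. Let $\epsilon=\max_l|a_l||\hat v_l-v_l|$, attained at $l=k$. Consider the priors for which $\hat\theta=i$ while $j$ is optimal for $\mathbf v$. For these,
$$0\le\sum_la_l\pi_lv_l\le\sum_la_l\pi_l(v_l-\hat v_l)\le\epsilon.$$
Their contribution to the integral vanishes if $\epsilon=0$. Otherwise it is at most
$$\epsilon\min\Big\{1,\frac{B\epsilon}{|a_k|v_k}\Big\}\le\frac{B(\hat v_k-v_k)^2}{\max\{|\hat v_k-v_k|,v_k\}}\le B\big(\sqrt{\hat v_k}-\sqrt{v_k}\big)^2.$$
Sum over $i$ and $j$. ∎

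Integration over $\mathscr C$ gives $\mathscr E_N\le B\sum_kH^2(\hat f_k,f_k)$. Apply Theorem 3 to each class, with $y+\log K$ in place of $y$. Since $1/N\le B\rho_N$ by Proposition 3.1, Theorem 1 follows. ∎

## 5. Proof of Theorem 2.

The first lemma turns any classification rule into an estimator of a likelihood ratio. For two classes this reflects the familiar fact that a mixture of classification losses is a proper scoring rule (Schervish, 1989).

**LEMMA 5.1.** *Let $\mathbf v_t=(t,1,\dots,1)$. For each measurable $\theta:\mathscr S_K\to\{1,\dots,K\}$ there is $\hat t\in[\frac12,\frac32]$ such that, for all $t\in[\frac12,\frac32]$,*
$$\int_{\mathscr S_K}\Big[\ell_{\theta(\pi)}(\mathbf v_t,\pi)-\min_i\ell_i(\mathbf v_t,\pi)\Big]d\pi\ge(t-\hat t)^2/B.$$
*Moreover, $\hat t$ is a continuous function of $\int L(\theta(\pi),1)\pi_1\,d\pi$.*

PROOF. Let $V(t)=\int\min_i\ell_i(\mathbf v_t,\pi)\,d\pi$. The left side is nonnegative, and equals an affine function of $t$ with slope $\int L(\theta(\pi),1)\pi_1\,d\pi$, minus $V(t)$. So it suffices to show that $V(t)+t^2/B$ is concave on $[\frac12,\frac32]$, and then to let $\hat t$ minimize the left side there.

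Write $\pi=(\pi_1,(1-\pi_1)\omega)$ with $\omega=(\omega_2,\dots,\omega_K)$. Then $\omega$ is uniform on its simplex and independent of $\pi_1$, which has density $(K-1)(1-\pi_1)^{K-2}$. Also
$$\min_i\ell_i(\mathbf v_t,\pi)=(1-\pi_1)\,\varphi_\omega\Big(\frac{t\pi_1}{1-\pi_1}\Big),\qquad\varphi_\omega(z)=\min_i\Big\{L(i,1)z+\sum_{k\ge2}L(i,k)\omega_k\Big\}.$$
On $[0,\infty)$, $\varphi_\omega$ is an affine function minus a finite sum $\sum_l\gamma_l(z-z_l)_+$ with $\gamma_l,z_l>0$. So the conditional mean of $\min_i\ell_i$ given $\omega$ is an affine function of $t$ minus $\sum_l\gamma_lJ_{z_l}(t)$, where $J_z(t)=E(t\pi_1-z(1-\pi_1))_+$. Differentiation gives
$$J_z''(t)=(K-1)\,z^2t^{K-2}(t+z)^{-K-1}.$$

Put $z_-=\underline L/(10\bar L)$ and $z_+=3\bar L/\underline L$. The event $\omega_2\ge1-z_-$ has probability at least $1/B$. On it, the minimum defining $\varphi_\omega(z)$ is attained only at $i=2$ for $z\le z_-$, and only at $i=1$ for $z\ge z_+$. Hence the $\gamma_l$ with $z_l\in[z_-,z_+]$ sum to $L(2,1)-L(1,1)\ge\underline L$. For these $z_l$, $J_{z_l}''\ge1/B$ on $[\frac12,\frac32]$. Every $J_z$ is convex, so averaging over $\omega$ completes the proof. ∎

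The next lemma finds room for the perturbations. Call a ball $U$ of radius $h$ *admissible* if $h^p\le W$ on $2U$, and put
$$\nu(U)=\int_{U\cap\mathscr C}G(x,h)\,dx.$$

**LEMMA 5.2.** *There are finitely many admissible balls $U_l$, with disjoint doubles, such that*
$$\sum_l\min\{\nu(U_l),1/N\}\ge\rho_N/B.$$

PROOF. Let $\Pi$ be the supremum of such sums. Choose $S$ with
$$\#S/N+\Gamma(S)\le\rho_N+1/(2N).\tag{5.1}$$
Adding a point to $S$ lowers $\Gamma$ by at most $3/(2N)$, and deleting a point raises $\Gamma$ by at least $1/(2N)$. These are the moves used in the analysis of local search for facility location (Korupolu, Plaxton and Rajaraman, 2000).

*Adding a point.* Let $h=\delta_S/(10M)$, which is Lipschitz with constant $1/10$. Suppose $h(x)>0$, and let $U=U(x,h(x))$. On $2U$,
$$8Mh(x)\le\delta_S\le12Mh(x),$$
so $U$ is admissible. On $U$, $\delta_{S\cup\{x\}}\le h(x)\le\delta_S/2$. By (3.1), adding $x$ lowers $\Gamma$ by at least $(2^p-1)\nu(U)$. Therefore
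$$\nu\big(U(x,\delta_S(x)/(10M))\big)\le B/N\quad\text{for every }x.\tag{5.2}$$
Also $\int_{U\cap\mathscr C}G(\cdot,\delta_S)\le B\nu(U)$. Summing over the balls of Lemma 3.1, one family at a time, gives
$$\Gamma(S)\le B\Pi.\tag{5.3}$$

*Deleting a point.* For $x\in S$ let $\delta'=\delta_{S\setminus\{x\}}$, $h_x=\delta'(x)/(10M)$ and $U_x=U(x,h_x)$, which may be empty. As above, $U_x$ is admissible. The doubles of these balls are disjoint, because $h_x\le\operatorname{dist}(x,S\setminus\{x\})/20$.

Let $T_x$ be the subset of $\mathscr C$ on which $\delta'>\delta_S$. For $x'\in T_x$, the point $x$ is the unique nearest point of $S$, and $\delta_S(x')=\|x'-x\|$. So the sets $T_x$ are disjoint, and for $x'\in T_x$,
$$\delta'(x')\le10Mh_x+M\|x'-x\|.$$
This is at most $11Mh_x$ if $x'\in U_x$, and at most $11M\delta_S(x')$ otherwise. By (3.1),
$$\frac1{2N}\le\Gamma(S\setminus\{x\})-\Gamma(S)\le B\nu(U_x)+B\int_{T_x}G(\cdot,\delta_S).$$
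The outer inequality remains true with $\min\{\nu(U_x),1/N\}$ in place of $\nu(U_x)$. Summing over $x\in S$ gives $\#S/N\le B(\Pi+\Gamma(S))$. With (5.3), this yields $\rho_N\le B\Pi$. ∎

The perturbations are now constructed. As in Marron's proof, they are indexed by a hypercube and affect only the first density. Since $w$ may vanish inside the balls, it is first raised there.

Let $U_l=U(x_l,h_l)$, $l=1,\dots,n$, be the balls of Lemma 5.2, omitting those with $\nu(U_l)=0$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $U(0,1)$ and has compact support in $U(0,2)$. Put
$$\psi_l(x)=h_l^p\,\psi\big((x-x_l)/h_l\big)\,1_{\mathscr C}(x).$$
By admissibility and disjointness, $\sum\psi_l\le W$. Any sum $\sum a_l\psi_l$ is $(p,B\max|a_l|)$-smooth on $\mathscr C$, since at most two terms enter (1.2) for a given pair of points.

For a constant $\tau\le1/(2M)$ to be chosen below, define the density
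$$g=\Big(w+\tau\sum_l\psi_l\Big)\Big/C,\qquad C=1+\tau\sum_l\int\psi_l\in[1,\tfrac32].$$
The function $\xi_l=\tau\psi_l/(Cg)$ has values in $[0,1]$, and $\int\xi_l^2g\ge\tau^2\nu(U_l)/2$. Multiply it by a constant in $(0,1]$ to obtain $\zeta_l$ with
$$\int\zeta_l^2g=s_l=\tfrac12\tau^2\min\{\nu(U_l),1/N\}.$$
Let $s=\sum s_l$. For $\sigma\in\{-1,1\}^n$ put
$$\zeta_\sigma=\sum_l\sigma_l\zeta_l,\qquad z_\sigma=\int\zeta_\sigma g,\qquad t_\sigma=1+\frac{\zeta_\sigma-z_\sigma}{10},\qquad\mathbf f^\sigma=(t_\sigma g,g,\dots,g).$$
Then $0.8\le t_\sigma\le1.2$, and $t_\sigma g$ is a density. On $\mathscr C$, both $g$ and $t_\sigma g$ lie between $w/2$ and $2W$. Each has the form $a_0w+\sum a_l\psi_l$ with $0\le a_0\le1.1$ and $|a_l|\le1.2\tau$. By (B), a sufficiently small constant $\tau$ therefore gives $\mathbf f^\sigma\in\mathscr F$ for every $\sigma$. With this choice, $s\ge\rho_N/B$.

Let a rule be given, and apply Lemma 5.1 at each $x$. Since $\ell_i$ is homogeneous in $\mathbf v$, this yields a measurable $\hat t(x,Z^N)$, not depending on $\sigma$, such that under $\mathbf f^\sigma$
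$$\mathscr E_N\ge\|\hat t-t_\sigma\|_g^2/B,\qquad\text{where }\|u\|_g^2=\int_{\mathscr C}u^2g.\tag{5.4}$$
Let $A_\sigma$ be the event $\|\hat t-t_\sigma\|_g\le\sqrt s/40$.

Fix $Z^N$, and let $\sigma$ be uniformly distributed. Put $\hat\zeta=10(\hat t-1)$. If $A_\sigma$ holds, then either $|z_\sigma|>\sqrt s/4$ or $\|\hat\zeta-\zeta_\sigma\|_g\le\sqrt s/2$. By the Cauchy–Schwarz inequality,
$$\sum_l\Big(\int\zeta_lg\Big)^2\le\sum_ls_l\int_{2U_l}g\le1/N.$$
So Hoeffding's inequality bounds the probability of the first alternative by $2e^{-Ns/32}$.

For the second alternative, let $\hat\sigma_l\in\{-1,1\}$ be the sign of $\int\hat\zeta\zeta_lg$. If $\sigma_l\ne\hat\sigma_l$, the ball $2U_l$ contributes at least $s_l$ to $\|\hat\zeta-\zeta_\sigma\|_g^2$. So the second alternative implies $\sum s_l1\{\sigma_l\ne\hat\sigma_l\}\le s/4$. This sum has mean $s/2$, and $\sum s_l^2\le s/N$. Hoeffding's inequality bounds the probability by $e^{-Ns/8}$.

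Let $P_0$ be the law of $Z^N$ when all classes have density $g$, and let $P_\sigma$ be its law under $\mathbf f^\sigma$. Integrating the preceding bounds gives $2^{-n}\sum_\sigma P_0(A_\sigma)\le3e^{-Ns/32}$. Also
$$E_0(dP_\sigma/dP_0)^2=\Big(\int t_\sigma^2g\Big)^N\le e^{Ns/100}.$$
By the Cauchy–Schwarz inequality,
$$2^{-n}\sum_\sigma P_\sigma(A_\sigma)\le\big(3e^{-Ns/32+Ns/100}\big)^{1/2}\le2e^{-Ns/100}.$$
So some $\sigma$ has $P_\sigma(A_\sigma)\le2e^{-Ns/100}$. Off $A_\sigma$, (5.4) gives $\mathscr E_N>s/B$. Since $s\ge\rho_N/B$, Theorem 2 follows. ∎

## 6. Proof of Theorem 3.

Let $\mathscr G$ be a set of nonnegative integrable functions on $\mathscr C$, and let $D\ge1$. Say that $\mathscr G$ has *dimension $D$* if the following holds for all $u\in\mathscr G$ and $R\ge(D/N)^{1/2}$: every subset of $\{g\in\mathscr G:H(g,u)\le R\}$ with mutual distances exceeding $R/2$ has at most $e^D$ members. This property persists when $D$ is increased.

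The first lemma is a version of the model selection theorem of Birgé (2006). A proof is included because the functions need not integrate to one. Its test statistic is close to those of Baraud (2011) and Suresh (2021).

**LEMMA 6.1.** *Let $\mathscr G_1,\mathscr G_2,\dots$ have dimensions $D_1,D_2,\dots$, with $\sum e^{-D_i}\le1$. There is an estimator $\hat f$ and an absolute constant $B$ such that, for every density $f$, every $i$, every $u\in\mathscr G_i$ and every $y\ge0$,*
$$P_f\big[H^2(\hat f,f)>B\{H^2(u,f)+(D_i+y)/N\}\big]\le e^{-y}.$$

PROOF. For two functions $u,v$, put $\phi=1_{\mathscr C}(u-v)/(u+v)$ and $\Delta=\int\phi^2(u+v)\ge H^2(u,v)$. Say that $v$ *beats* $u$ if
$$T=N^{-1}\sum_j\phi(X^j)-\tfrac12\int\phi\,(u+v)\le0,$$
where $X^1,\dots,X^N$ are the observations. Of any two functions, at least one beats the other.

Suppose $H(f,u)\le H(u,v)/8$. Then $\|\phi\sqrt u\|_2\le\sqrt\Delta$ and $\|\phi\sqrt f\|_2\le\frac98\sqrt\Delta$. The Cauchy–Schwarz inequality gives $|\int\phi(f-u)|\le17\Delta/64$. Hence $E_fT=\Delta/2+\int\phi(f-u)\ge15\Delta/64$. Since $|\phi|\le1$, Bernstein's inequality gives
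$$P_f[v\text{ beats }u]\le\exp\{-NH^2(u,v)/60\}.\tag{6.1}$$

Let $\eta_i=25(D_i/N)^{1/2}$. Let $\mathscr N_i$ be a maximal subset of $\mathscr G_i$ with mutual distances exceeding $\eta_i$. It is countable, by separability. Any closed ball of radius $2^{j+1}\eta_i$ contains at most $e^{(j+3)D_i}$ points of $\mathscr N_i$. To see this, enclose these points in a ball of twice the radius centered at one of them. Then use the definition of dimension $j+3$ times to cover them by balls of radius $\eta_i/2$.

Enumerate the disjoint union of the $\mathscr N_i$, and write $\eta(v)=\eta_i$ for $v\in\mathscr N_i$. For $v$ in this union, let $\Lambda(v)$ be the larger of $\eta(v)$ and
$$\sup\{H(v,v'):v'\text{ beats }v,\ H(v,v')\ge\eta(v')\}.$$
Then $H(v,v')\le\max\{\Lambda(v),\Lambda(v')\}$ for every pair. Let $\hat f$ be the first member with $\Lambda(\hat f)\le2\inf\Lambda$.

Given $u\in\mathscr G_i$, choose $u^*\in\mathscr N_i$ within $\eta_i$ of $u$. Then $H(\hat f,u^*)\le2\Lambda(u^*)$. Put $z=\max\{\eta_i,\,8H(f,u^*),\,(120y/N)^{1/2}\}$. By (6.1),
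$$P_f[\Lambda(u^*)>z]\le e^{-y}\sum_{v:\,H(u^*,v)\ge\eta(v)}e^{-NH^2(u^*,v)/120}\le e^{-y}\sum_{i'}\sum_{j\ge0}e^{(j+3-5\cdot4^j)D_{i'}}\le e^{-y}.$$
The triangle inequality completes the proof. ∎

The best set $S$ in (2.1) depends on the unknown density. Selecting its points one at a time would cost a logarithmic factor. The next lemma avoids this, by showing that a set suited to one function also serves for all nearby functions. In the lemma, $W$ is only required to be nonnegative and integrable over $\mathscr C$.

**LEMMA 6.2.** *For an integer $n\ge1$, let $\mathscr G_n$ be the set of nonnegative functions $g$ on $\mathscr C$ that satisfy i), iii) and $\rho_N(g,W)<n/N$. Then $\mathscr G_n$ has dimension $B_0n$, where $B_0\ge1$ depends only on $d,m,M$.*

PROOF. Fix $u\in\mathscr G_n$. Choose $S$ with $\#S<n$ such that $a=\delta_S^p$ satisfies $\int_{\mathscr C}a^2/(u+a)<n/N$.

For $g\in\mathscr G_n$, define $Tg(x)=0$ where $\operatorname{dist}(x,S)^p\ge W(x)$. Elsewhere let $Tg(x)$ be the Taylor polynomial of degree $m$ of the smooth extension of $g$, expanded at the nearest point of $S$, with ties broken in a fixed order. Then $|g-Tg|\le Aa$, where $A=d^mM$. So $g^+=Tg+Aa$ satisfies $g\le g^+\le g+2Aa$, and
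$$H^2(g,g^+)\le4A^2\int_{\mathscr C}\frac{a^2}{g+a}.$$
All the functions $g^+$ lie in one linear space of dimension at most $n\binom{m+d}d$.

For $\lambda\ge3$, the following holds pointwise:
$$\frac{a^2}{g+a}\le(1+\lambda)\frac{a^2}{u+a}+\frac4\lambda\big(\sqrt g-\sqrt u\big)^2.\tag{6.2}$$
Indeed, the first term on the right suffices if $g\ge u/4$ or $u\le\lambda a$. Otherwise the left side is at most $a<u/\lambda$, and the second term suffices.

Take $\lambda=2048A^2$ and $B_0$ large. By (6.2), $H(g,g^+)\le R/8$ whenever $H(g,u)\le R$ and $R^2\ge B_0n/N$. Let $g_1,\dots,g_J$ be such functions, with mutual distances exceeding $R/2$. The mutual distances of the $g_l^+$ then lie in $(R/4,3R]$.

It remains to use convexity and volume, in the way that Compton et al. (2026) do for finite mixtures. Let $E$ be the convex hull of the $g_l^+$. Since $H^2$ is jointly convex, $E$ has diameter at most $3R$. For the same reason, the subset $\frac{575}{576}g_l^++\frac1{576}E$ of $E$ lies within $R/8$ of $g_l^+$. These $J$ subsets are therefore disjoint. Comparing volumes in the affine hull of $E$ gives $J\le576^{\dim E}\le e^{B_0n}$. ∎

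Now apply Lemma 6.1 to the sets $\mathscr G_n$. Every $f\in\mathscr F_1$ has $\rho_N(f,W)\le M\rho_N$, so its restriction to $\mathscr C$ belongs to $\mathscr G_n$ for some $n\le BN\rho_N$. This proves the first assertion of Theorem 3.

For the second assertion, let $\mathscr C$ be cubical. Two reductions are convenient. Replacing $\hat f$ by zero when $\int_{\mathscr C}\hat f>4$ never increases $H(\hat f,f)$, and makes it at most 3. So bounded values of $N$ are absorbed in $c_3$, and one may assume $N\beta\ge1$. Also $\rho_{\lfloor N/2\rfloor}\le3\rho_N$, so one may assume that an independent pilot sample of size $N$ is available.

Let $\mathscr C_j$ be the union of the dyadic cubes of side $2^{-j}$ in $\mathscr C$ that contain a pilot observation. For positive integers $j,l,M',n$, let $\mathscr G(j,l,M',n)$ be the set of Lemma 6.2 with
$$(\mathscr C,p,M,W)\quad\text{replaced by}\quad(\mathscr C_j,\,l/N,\,M',\,1).$$
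Extend its members by zero to $\mathscr C$. In defining these sets, require (1.2) only for $\|x-x'\|\le1$. This is all that the proof of Lemma 6.2 uses when $W=1$. Assign the dimensions
$$D=B_0n+2\log(jlM'n)+4,$$
each with its own constant $B_0$. Then $\sum e^{-D}\le1$.

Let $\hat f_N$ be the estimator of Lemma 6.1, formed conditionally on the pilot sample. It uses none of $p,M,w,W$. Each $\mathscr C_j$ takes countably many values, so the nets can be chosen measurably.

Fix $f\in\mathscr F_1$. Choose $j\ge1$ so that $h=2^{-j}$ satisfies $h^{p+d}\asymp1/N$. Put $l=\lfloor Np\rfloor$ and $M'=\lceil M^2\rceil$. Then $m<l/N\le p$, so $B_0\le B$. It suffices to show that, with probability at least $1-2e^{-y}$,
$$\int_{\mathscr C\setminus\mathscr C_j}f\le B\Big(\rho_N+\frac yN\Big)\quad\text{and}\quad f1_{\mathscr C_j}\in\mathscr G(j,l,M',n)\ \text{ for some }n\le B(N\rho_N+y).\tag{6.3}$$
Indeed, $\log N\le BN\rho_N$ by Proposition 3.1. So Lemma 6.1, with $u=f1_{\mathscr C_j}$, then gives the desired bound with probability at least $1-3e^{-y}$. One finally replaces $y$ by $y+\log3$.

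To prove (6.3), take $S$ as in (5.1). The derivation of (5.2) did not use (B). Suppose $x\in\mathscr C$ and $\operatorname{dist}(x,S)>W(x)^{1/p}$. The ball in (5.2) then has radius $W(x)^{1/p}/(10M)$. A fixed fraction of it lies in $\mathscr C$, and there $w\le BW(x)$. So (5.2) gives $W(x)^{1+d/p}\le B/N$, that is, $W(x)\le Bh^p$.

Call a dyadic cube $Q\subset\mathscr C$ of side $h$ *heavy* if $W^{1/p}\ge\max\{h,\operatorname{dist}(\cdot,S)\}$ throughout $Q$, and *light* otherwise. By the preceding paragraph and the Lipschitz condition, $W\le Bh^p$ on every light cube. Put $\mu_Q=N\int_Qf$. Then
$$\sum_{Q\text{ light}}\mu_Q+\sum_{Q\text{ heavy}}\frac1{1+\mu_Q}\le BN\rho_N.\tag{6.4}$$
To verify this, note that each term is at most $B$, and that at most $B\,\#S$ cubes lie within distance $h$ of $S$. On any other light cube, $\delta_S\ge W^{1/p}/B$, so $\int_QG(\cdot,\delta_S)\ge\mu_Q/(BN)$. On any other heavy cube, $\delta_S\ge h$. There Jensen's inequality and ii) give
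$$\int_QG(\cdot,\delta_S)\ge\frac{h^{2p+2d}}{\int_Qw+h^{p+d}}\ge\frac1{BN(1+\mu_Q)}.$$
Summing and using (5.1) proves (6.4).

Let $Y_1=N\int_{\mathscr C\setminus\mathscr C_j}f$, and let $Y_2$ be the number of pilot observations in light cubes. A given collection of cubes is missed by the pilot sample with probability at most $\exp(-\sum\mu_Q)$. Expanding the product below therefore gives
$$Ee^{Y_1/2}=E\prod_Q\big[1+(e^{\mu_Q/2}-1)1\{Q\text{ missed}\}\big]\le\exp\sum_Q\big(e^{-\mu_Q/2}-e^{-\mu_Q}\big)\le e^{BN\rho_N}.$$
The last step uses (6.4) and $e^{-\mu/2}-e^{-\mu}\le\min\{\mu,2/(1+\mu)\}$. The variable $Y_2$ is binomial, so (6.4) also gives $Ee^{Y_2/2}\le e^{BN\rho_N}$. Hence, with probability at least $1-2e^{-y}$, both $Y_1$ and $Y_2$ are at most $B(N\rho_N+y)$. This gives the first half of (6.3).

For the second half, let $S'$ consist of $S$ and the pilot observations in light cubes. Put $a=\min\{1,\operatorname{dist}(\cdot,S')\}^{l/N}$. The set where $\operatorname{dist}(\cdot,S')<1/N$ has volume at most $B\,\#S'/N$, and $a\le1$ there. Elsewhere $a\le2\operatorname{dist}(\cdot,S')^p$, since $N^{1/N}\le2$. Off that set, $a^2/(f+a)$ is therefore at most $BG(\cdot,\delta_S)$ on heavy cubes. It is at most $Bh^p$ on the light cubes of $\mathscr C_j$, of which there are at most $Y_2$. Thus
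$$\frac{\#S'}N+\int_{\mathscr C_j}\frac{a^2}{f+a}\le B\Big(\rho_N+\frac{Y_2}N\Big).$$
This proves (6.3), and with it Theorem 3. ∎
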